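\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\var}{\mathsf{var}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\decDNNF}{\mathsf{dec}\textsf{-}\mathsf{DNNF}}
\newcommand{\kcps}{\mathsf{kcps}}
\newcommand{\sSAT}{\#\mathsf{SAT}}
\newcommand{\mSAT}{\mathsf{MaxSAT}}
\newcommand{\UNSAT}{\mathsf{UNSAT}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{observation}{Observation}

\begin{document}
\title{The cost of clause labels in knowledge compilation proofs of monotone 3-CNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The cost of clause labels}
\institute{}
\maketitle

\begin{abstract}
  Capelli's proof system for \#SAT certifies a model count by a decision DNNF
  whose $0$-sinks are labeled with falsified clauses. We show that these labels
  can be exponentially expensive. There are monotone $3$-CNF with $m$ clauses
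  that have decision DNNF of size $O(m^2)$ but need labeled circuits of size
  $2^{\Omega(\sqrt m)}$, even if every entailed clause may be used as a label
  for free. Conversely, every monotone $3$-CNF with $m$ clauses and a decision
  DNNF of size $S$ has a proof of size $2^{O(\sqrt{m\log S}\,\log m)}$. This
  exponent is optimal up to a factor $O(\log^{3/2} m)$ for every $S$ between a
  fixed polynomial in $m$ and $2^m$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Model counters based on exhaustive DPLL implicitly build a decision DNNF
($\decDNNF$) equivalent to their input~\cite{HD05}. The models of such a circuit
are easy to count, but its equivalence with the input is hard to check.
Capelli~\cite{Capelli19} obtained a proof system, $\kcps(\sSAT)$, by labeling
each $0$-sink with an input clause that is falsified whenever the sink is
reached. He also proposed a stronger variant in which the labels are entailed
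clauses, justified in any proof system for $\UNSAT$. Lower bounds on the size of
$\decDNNF$~\cite{BLRS13,BCMS16} apply to these systems, and he asked for
formulas with a small $\decDNNF$ but no small $\kcps(\sSAT)$ proof.

Read literally, this question is answered by unsatisfiable formulas. They are
computed by a single $0$-sink, while $\kcps(\sSAT)$ amounts to regular
resolution on them. Beyersdorff et al.~\cite{BFHHK24} use hard refutations in
their comparison of $\kcps(\sSAT)$ with the later systems MICE~\cite{FHR22} and
CPOG~\cite{BNAH25}. Such examples do not isolate the cost of labeling, since an
unsatisfiable formula becomes trivial once entailed clauses are available.
Capelli, Lagniez and Marquis~\cite{CLM21} introduced richer annotations to
follow compilers that use caching and learning, and a variant of their system
characterizes current solvers~\cite{BHK26}. We know of no published result that
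determines how much larger a circuit must become in order to carry one clause
per $0$-sink.

In this paper, we settle this problem for monotone $3$-CNF, in the worst case
and up to logarithmic factors in the exponent. We first construct monotone
$3$-CNF with $O(n^2)$ clauses that DPLL with caching of residual formulas can
compile with $O(n^4)$ decisions, but whose labeled circuits have size at least
$2^{n/6}$ (Theorem~\ref{thm:lower}). The bound allows arbitrary entailed labels,
so no proof system for $\UNSAT$ helps. More generally, for every $S$ between a
fixed polynomial in $m$ and $2^m$, some monotone $3$-CNF with at most $m$
clauses has a $\decDNNF$ of size at most $S$ and needs labeled circuits of size
$2^{\Omega(\sqrt{m\log S/\log m})}$ (Theorem~\ref{thm:tradeoff}). We then show
that size $2^{O(\sqrt{m\log S}\,\log m)}$ suffices for every such formula
(Theorem~\ref{thm:upper}). The circuits in this upper bound are trees. For
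monotone $3$-CNF, labels therefore cost about as much in the worst case as
giving up caching altogether.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:cost} contains
the construction, the lower bounds and the upper bound.
Section~\ref{sec:future} lists some open problems.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\log$ for the binary logarithm. Given a weight
function $w$ on variables, we let $w(V)=\sum_{x\in V}w(x)$.

\paragraph{Monotone CNF.} A CNF is \emph{monotone} if it has no negative
literal. We view it as a set of clauses, and each clause as a set of variables.
In a $3$-CNF, clauses have at most three variables. We write $\var(F)$ for the
set of variables occurring in $F$. Given a partial assignment $\pi$, the
\emph{residual formula} $F|\pi$ is obtained by deleting the satisfied clauses
and removing the assigned variables from the others. We denote by $F/\pi$ the
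set of inclusion-minimal clauses of $F|\pi$. We have
$(F/\pi)/\pi'=F/(\pi\cup\pi')$ when $\pi$ and $\pi'$ have disjoint domains.

\begin{observation}
  \label{obs:monotone}
  Let $F$ be a monotone CNF. Every non-tautological clause entailed by $F$
  contains a clause of $F$. If no clause of $F$ contains another, then $F$
  depends on every variable of $\var(F)$.
\end{observation}

For the first claim, set to $0$ exactly the variables that occur positively in
the entailed clause. For the second, set to $0$ exactly the variables of one
clause of $F$: flipping any of them gives a model.

\paragraph{$\decDNNF$.} We follow~\cite{Capelli19}. A $\decDNNF$ $D$ is a
directed acyclic graph with one source, whose sinks are labeled $0$ or $1$.
Every other node has two outgoing edges. It is either an $\wedge$-node, or a
decision node that tests a variable and has its edges labeled $0$ and $1$. We
write $\var(\alpha)$ for the set of variables tested at nodes reachable from
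$\alpha$, including $\alpha$. No path may test a variable twice, and the
successors $\beta,\gamma$ of an $\wedge$-node must satisfy
$\var(\beta)\cap\var(\gamma)=\emptyset$. A $\decDNNF$ without $\wedge$-nodes is
a \emph{read-once branching program}.

A path is \emph{compatible} with an assignment $\tau$ if it leaves each decision
node by the edge that $\tau$ selects. The assignment satisfies $D$ if all
compatible source-sink paths end in $1$-sinks. The number of edges of $D$ is
denoted by $\size(D)$. Fixing variables does not increase the size, since the
nodes that test them can be bypassed.

\paragraph{Certificates.} Let $D$ be a $\decDNNF$ on the variables of $F$ that
computes $F$, with a clause attached to each $0$-sink. The labeling is
\emph{correct} if every assignment compatible with a path from the source to a
$0$-sink falsifies the clause of that sink. A correctly labeled $D$ is
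\begin{itemize}
\item a \emph{$\kcps(\sSAT)$ certificate} for $F$ if all labels are clauses of
  $F$,
\item a \emph{semantic certificate} for $F$ if all labels are entailed by $F$.
\end{itemize}
In both cases we only measure $\size(D)$. A lower bound for semantic
certificates thus holds for the combination of $\kcps(\sSAT)$ with any proof
system for $\UNSAT$.

\paragraph{Two standard tools.} Harris' inequality~\cite{Harris60} states that,
under a product measure on the subsets of a finite set, conditioning on a
decreasing event does not increase the probability of an increasing event. We
also use expanders, in the following form given by the expander mixing lemma
(see~\cite{HLW06}). There is a constant $d$ such that for every $h\ge1$, some
graph $G_h$ on $h$ vertices has maximum degree at most $d$ and has an edge
between any two disjoint sets of at least $h/6$ vertices each.

\section{The cost of labels}
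\label{sec:cost}

Two paths of a $\decDNNF$ may merge when they leave the same function to be
computed. In a certificate, they must in addition agree on a reason for every
later rejection. The next lemma makes this precise. Its first part is a weighted
form of the rectangle covers of Bova et al.~\cite{BCMS16}.

\begin{lemma}
  \label{lem:cover}
  Let $F$ be a monotone CNF in which no clause contains another, let
  $X=\var(F)$, and let $D$ be a $\decDNNF$ on $X$ computing $F$. Let $w$ be a
  nonnegative weight function with $W=w(X)>0$ and $w(x)\le W/3$ for all $x$.
  The models of $F$ can be partitioned into at most $\size(D)$ sets $M$, each
  with a set $V\subseteq X$ such that $W/3\le w(V)\le 2W/3$ and the following
  hold.
  \begin{enumerate}
  \item[(a)] For all $\tau,\tau'\in M$, the assignment that equals $\tau'$ on
    $V$ and $\tau$ outside $V$ is a model of $F$.
  \item[(b)] Suppose that $D$ is a semantic certificate. If
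    $\sigma\not\models F$ and $\sigma$ agrees outside $V$ with some member of
    $M$, then $\sigma$ falsifies a clause $C\in F$ such that all members of $M$
    are $0$ on $C\setminus V$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  By Observation~\ref{obs:monotone}, $D$ tests every variable of $X$. Given a
  model $\tau$, walk from the source, following $\tau$ at decision nodes and
  moving to a successor $\beta$ that maximizes $w(\var(\beta))$ at
  $\wedge$-nodes. Stop after the first edge $e=(\alpha,\beta)$ with
  $w(\var(\beta))\le 2W/3$, and call this path $P_\tau$. Let $M$ be the set of
  models whose path ends with a given edge $e$.

  We have $w(\var(\alpha))>2W/3$. If $\alpha$ is an $\wedge$-node, then
  $V=\var(\beta)$ has the required weight. If $\alpha$ tests $x$, then
  $\var(\alpha)\setminus\{x\}$ has weight more than $W/3$. Start from
  $V=\var(\beta)$ and add variables of $\var(\alpha)\setminus\{x\}$ one at a
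  time as long as $w(V)<W/3$. The final weight is at most $2W/3$.

  For $\tau\in M$ and $\rho\in\{0,1\}^V$, let $\tau[\rho]$ equal $\rho$ on $V$
  and $\tau$ elsewhere. The path $P_\tau$ tests no variable of $V$ before
  $\beta$, so it is compatible with $\tau[\rho]$. By decomposability, a
  source-sink path compatible with $\tau[\rho]$ that leaves $P_\tau$ at an
  $\wedge$-node before $\beta$ tests no variable of $V$. It is therefore
  compatible with $\tau$ and ends in a $1$-sink. Hence
  $\tau[\rho]\not\models F$ if and only if some path $Q$ from $\beta$ to a
  $0$-sink is compatible with $\rho$. This condition does not depend on $\tau$,
  which gives (a).

  For (b), let $\rho$ be the restriction of $\sigma$ to $V$ and fix such a path
  $Q$. For every $\tau\in M$, the path $P_\tau Q$ is compatible with
  $\tau[\rho]$. The label of the sink of $Q$ is thus falsified by all the
  $\tau[\rho]$, including $\sigma$. By Observation~\ref{obs:monotone}, this
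  label contains a clause $C\in F$. \qed
\end{proof}

\subsection{Formulas that are easy to compile}
\label{sec:formulas}

Our formula is built on a grid in which consecutive columns are connected by a
switch made of two variables. Replacing a variable by two, so that there is more
to remember, is a familiar device in proof complexity (see~\cite{Nordstrom13}).
Here it must burden the certificate without burdening the circuit.

\begin{definition}
  \label{def:formula}
  For $n\ge3$, the formula $F_n$ has variables $y_{i,j}$ for $i\in[n]$ and
  $0\le j\le n$, and $a_j,b_j$ for $j\in[n]$. The pair $(a_j,b_j)$ is
  \emph{switch $j$}. Its \emph{targets} are $y_{j,j}$ and, if $j<n$, the
  variables $a_{j+1}$ and $b_{j+1}$. The clauses of $F_n$ are the \emph{grid
  clauses}
  \[
    a_j\vee y_{i,j-1}\vee y_{i,j},\qquad b_j\vee y_{i,j-1}\vee y_{i,j}
    \qquad(i,j\in[n])
  \]
  and the \emph{target clauses}
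  \[
    a_j\vee b_j\vee x\qquad(j\in[n],\ x\text{ a target of switch }j).
  \]
  We call $j$ the \emph{index} of these clauses.
\end{definition}

The formula $F_n$ has $n^2+3n$ variables and $2n^2+3n-2$ clauses. A switch of
value $11$ cuts the grid in two. A switch of value $00$ forces the next switch
to cut it. The values $01$ and $10$ leave the same residual clauses, but for
different reasons. A program can therefore scan the switches until it finds a
cut, forgetting the reasons, and then process the resulting strip row by row.

For the full trade-off we tie several copies together. Let $G$ be a graph on
$[h]$, and let $\Gamma(t)$ consist of $t$ and its neighbors. The formula
$F_{G,n}$ has a copy $y^t_{i,j},a^t_j,b^t_j$ of the variables and of the grid
clauses for each $t\in[h]$. The targets of the switch $(t,j)$, that is, of
$(a^t_j,b^t_j)$, are $y^u_{j,j}$ and, if $j<n$, $a^u_{j+1}$ and $b^u_{j+1}$, for
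all $u\in\Gamma(t)$. There is a clause $a^t_j\vee b^t_j\vee x$ for each target
$x$. For $h=1$ we recover $F_n$. All clauses have exactly three variables, so
none contains another.

\begin{proposition}
  \label{prop:program}
  The formula $F_{G,n}$ is computed by a read-once branching program of size
  $n^{O(h)}$, and $F_n$ by one of size $O(n^4)$. In these programs, all paths to
  the same decision node give the same residual formula.
\end{proposition}
\begin{proof}
  We test the variables in rounds $j=1,\dots,n+1$. We reject as soon as a clause
  is falsified, and accept at the end otherwise. In round $j$, let $p_t$ be the
  largest $l<j$ such that switch $(t,l)$ has value $11$, or $0$ if there is
  none. If $j\le n$, we first test the switches $(t,j)$ for all $t$. Then, for
  each $t$ in turn such that $j=n+1$ or switch $(t,j)$ has value $11$, we test
  columns $p_t,\dots,j-1$ of copy $t$, row by row and from left to right. At the
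  start of a round, the tested columns of copy $t$ are thus those before $p_t$.

  The \emph{state} before a test consists of $j$, the variable to be tested, the
  numbers $p_t$, the values read so far for the switches of index $j-1$ and $j$,
  and the last value read. It determines which variables are assigned. We check
  that it also determines the residual formula. Since we have not rejected,
  fully assigned clauses are satisfied.

  Consider a target clause of switch $(t,l)$. If $l\le j-2$, it is satisfied.
  Indeed, if the switch has value $00$, then the switches $(u,l+1)$ with
  $u\in\Gamma(t)$ have value $11$, so all its targets were tested in round
  $l+1$. If $l\ge j-1$, the state contains the values read for this switch. The
  target is tested after the switch, so either it is unassigned or the clause is
  fully assigned.

  Consider the two grid clauses of index $l$ in row $i$ of copy $t$. If
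  $l\le p_t$, they are satisfied. If $l\ge j$, the state contains the values
  read for their switch, and their $y$-variables are unassigned unless the
  switch has value $11$. If $p_t<l<j$, their switch does not have value $11$.
  Whatever its value, the two clauses then reduce to the single clause
  $y^t_{i,l-1}\vee y^t_{i,l}$. If exactly one variable of this clause is
  assigned, it is the last variable tested.

  The state and the value read therefore determine whether we reject, and they
  determine the next state. Taking the states as decision nodes gives the
  program. There are at most $2h(n^2+3n)(n+1)^{h+1}16^h$ states. \qed
\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

The variables of $F_{G,n}$ are partitioned into $hn$ rows and $hn$ switches,
which we call \emph{blocks}. We draw an assignment by making independent uniform
choices in the blocks. Each switch gets the value $01$ or $10$. Each row picks
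a residue modulo $3$, and is $0$ exactly in the columns with that residue. Let
$\mu$ be this distribution. Every assignment in its support is a model, since
every switch contains a $1$ and no row has two adjacent zeros.

Fix a semantic certificate for $F_{G,n}$. Apply Lemma~\ref{lem:cover} with
weight $1$ on the $hn$ \emph{diagonal} variables $y^t_{j,j}$ and weight $0$
elsewhere. Consider one of the pairs $(M,V)$ with $\mu(M)>0$. Both $V$ and its
complement contain at least $hn/3$ diagonal variables. Let $R$ be the
intersection of $M$ with the support of $\mu$, and call a block \emph{frozen} if
one of its variables is constant on $R$. If $r$ rows and $s$ switches are
frozen, then by independence
\begin{equation}
  \label{eq:measure}
  \mu(M)\le(2/3)^r\,2^{-s}\le2^{-(r+2s)/2}.
\end{equation}

\begin{lemma}
  \label{lem:frozen}
  The following hold.
  \begin{enumerate}
  \item[(i)] A row that meets both $V$ and its complement is frozen.
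  \item[(ii)] Suppose that some row of copy $t$ is contained in $V$, and that
    switch $(t,j)$ has a target outside $V$. Then this switch is frozen, or the
    block of one of its targets is frozen.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) The row has adjacent variables $y\in V$ and $y'\notin V$. If $y'$ is $1$
  throughout $R$, we are done. Otherwise, take $\tau\in R$ with $\tau(y')=0$,
  and obtain $\sigma$ by setting $y$ to $0$. The other neighbor of $y$, if it
  exists, is at distance two from $y'$ and so has value $1$. Each switch has
  exactly one $0$. Thus $\sigma$ falsifies exactly one clause, a grid clause
  containing $y$ and $y'$. By Lemma~\ref{lem:cover}(b), $y'$ is $0$ throughout
  $R$.

  (ii) Suppose first that the switch has a variable outside $V$, say $a^t_j$. We
  may again assume that $\tau(a^t_j)=0$ for some $\tau\in R$, and then
  $\tau(b^t_j)=1$. Obtain $\sigma$ by changing a row of copy $t$ contained in
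  $V$ so that its zeros are exactly in columns $j-1$ and $j$. Then $\sigma$
  falsifies exactly one clause, and this clause contains $a^t_j$. By
  Lemma~\ref{lem:cover}(b), the switch is frozen.

  Suppose now that the switch is contained in $V$, and let $x\notin V$ be a
  target. We may assume that $\tau(x)=0$ for some $\tau\in R$. Obtain $\sigma$
  by setting $a^t_j$ and $b^t_j$ to $0$ and the other variables of $V$ to $1$.
  Then $\sigma$ falsifies $a^t_j\vee b^t_j\vee x$. Every other switch still
  contains a $1$, and no row has two adjacent zeros. So every falsified clause
  has the form $a^t_j\vee b^t_j\vee x'$ with a target $x'\notin V$. By
  Lemma~\ref{lem:cover}(b), one such $x'$ is $0$ throughout $R$. \qed
\end{proof}

\begin{theorem}
  \label{thm:lower}
  For every $n\ge3$, the monotone $3$-CNF $F_n$ has a read-once branching
  program of size $O(n^4)$, and every semantic certificate for $F_n$ has size at
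  least $2^{n/6}$.
\end{theorem}
\begin{proof}
  The program is given by Proposition~\ref{prop:program}. The sets $M$ cover the
  support of $\mu$, so by~\eqref{eq:measure} it suffices to show that
  $r+2s\ge n/3$ for each pair $(M,V)$ with $\mu(M)>0$.

  If no row is contained in $V$, then every row $j$ with $y_{j,j}\in V$ is
  frozen by Lemma~\ref{lem:frozen}(i), and $r\ge n/3$. Otherwise,
  Lemma~\ref{lem:frozen}(ii) applies to each of the at least $n/3$ indices $j$
  with $y_{j,j}\notin V$. It shows that switch $j$, switch $j+1$ or row $j$ is
  frozen. A row accounts for at most one index and a switch for at most two, so
  $r+2s\ge n/3$. \qed
\end{proof}

\begin{theorem}
  \label{thm:tradeoff}
  There is a constant $c$ such that, for all large enough $m$ and all $S$ with
  $m^c\le S\le2^m$, some monotone $3$-CNF with at most $m$ clauses has a
  read-once branching program of size at most $S$ and needs semantic
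  certificates of size $2^{\Omega(\sqrt{m\log S/\log m})}$.
\end{theorem}
\begin{proof}
  Let $G$ be the expander $G_h$. We first show that every pair $(M,V)$ with
  $\mu(M)>0$ has $\Omega(hn)$ frozen blocks. Let $I$ be the set of copies that
  have a row contained in $V$.

  If $|I|<h/6$, then at least $hn/6$ diagonal variables of $V$ lie in copies
  outside $I$. Their rows are distinct, and are frozen by
  Lemma~\ref{lem:frozen}(i).

  If $|I|\ge h/6$, then fewer than $h/6$ copies $u$ satisfy
  $\Gamma(u)\cap I=\emptyset$. So for at least $hn/6$ variables
  $y^u_{j,j}\notin V$, there is some $t\in\Gamma(u)\cap I$. Applied to switch
  $(t,j)$, Lemma~\ref{lem:frozen}(ii) gives a frozen block. This block is switch
  $j$, switch $j+1$ or row $j$ of a copy at distance at most two from $u$. Each
  block is thus obtained at most $2(d+1)^2$ times.

  By~\eqref{eq:measure}, semantic certificates for $F_{G,n}$ have size
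  $2^{\Omega(hn)}$. There are constants $K,c\ge1$ such that $F_{G,n}$ has at
  most $Khn^2$ clauses and, by Proposition~\ref{prop:program}, a program of size
  at most $n^{ch}$. Take $h=\lfloor\log S/(c\log m)\rfloor$ and
  $n=\lfloor\sqrt{m/(Kh)}\rfloor$. Then $1\le h\le m/\log m$, and $3\le n\le m$
  for large $m$. The formula has at most $m$ clauses, its program has size at
  most $S$, and $hn=\Omega(\sqrt{mh})$. \qed
\end{proof}

\paragraph{Solvers.} By Proposition~\ref{prop:program}, exhaustive DPLL with a
suitable choice of branching variables compiles $F_n$ with $O(n^4)$ decisions,
provided that its cache identifies equal sets of residual clauses. It needs
neither learning nor component detection. By Theorem~\ref{thm:lower}, no
postprocessing can turn such runs into $\kcps(\sSAT)$ certificates of polynomial
size, even if it rebuilds the circuit.

\paragraph{Other ways to certify the same circuit.} In CPOG~\cite{BNAH25}, the
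implication $F\Rightarrow D$ is proved from a clausal encoding $E(D)$ of the
circuit. For a branching program, we take a variable for each node, unit clauses
for the sinks, and clauses expressing
$\alpha\leftrightarrow(x\wedge\alpha_1)\vee(\neg x\wedge\alpha_0)$ for each node
$\alpha$ that tests $x$ and has successors $\alpha_0,\alpha_1$. Additional
variables for the two conjunctions would not affect what follows.

\begin{proposition}
  \label{prop:resolution}
  Let $D_n$ be the program for $F_n$ from Proposition~\ref{prop:program}, with
  source $\gamma$. Then $F_n\wedge E(D_n)\wedge\neg\gamma$ has a resolution
  refutation of size $n^{O(1)}$.
\end{proposition}
\begin{proof}
  We use the game in which a Prover queries variables, receives their values
  from an Adversary, and may forget them~\cite{Pudlak00,AD08}. If the Prover can
  always reach a falsified clause while storing $O(1)$ variables, then there is
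  a refutation of constant width, and hence of polynomial size.

  The Prover walks down $D_n$ from $\gamma$, querying the tested variable and
  then the selected successor. All nodes on the walk receive the value $0$, or
  else she wins at once. Call a \emph{phase} a maximal sequence of rounds with
  the same value $p$ of $p_1$. She stores the current node, the first node of
  the current phase, the last two switches and the last two tested variables.
  She may also store one \emph{marked} switch of value $11$, which she forgets
  when a new phase begins.

  At a $1$-sink she wins. At a $0$-sink, reached in round $j$, the last test has
  falsified a residual clause. If it comes from a target clause, that clause has
  index $j-1$, all its variables are stored, and she wins. Otherwise she stores
  $y_{i,l-1}=y_{i,l}=0$ for some $p<l<j$, and she queries switch $l$. Any answer
  other than $11$ falsifies a grid clause. On the answer $11$, she marks switch
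  $l$, forgets everything else except the first node of the phase, and restarts
  from that node.

  A walk follows the stored values, so its phase ends at the latest in the round
  of the marked switch. Each restart within a phase thus moves the mark to a
  smaller index, and the game ends. \qed
\end{proof}

Together with Theorem~\ref{thm:lower}, this exponentially separates two systems
considered in~\cite{BFHHK24}. The extension $\kcps^+$ of $\kcps(\sSAT)$, whose
labels are derived by resolution, does not simulate the restriction of CPOG to
$\decDNNF$.

\subsection{A nearly matching upper bound}
\label{sec:upper}

We now show that no monotone $3$-CNF does much better than those of
Theorem~\ref{thm:tradeoff}. For monotone CNF of bounded width and bounded degree
without redundant clauses, a small circuit implies small
treewidth~\cite{ACMS20}. We have no degree bound, and we show instead that a
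small separator appears after a limited amount of branching. The branching
follows the container method for independent sets in
hypergraphs~\cite{BMS15,ST15}. The separator is then found with a hard-core
distribution, a tool that Campos and Samotij~\cite{CS24} also use for
containers.

Fix a monotone $3$-CNF $F$ that has a $\decDNNF$ of size at most $S$, where
$S\ge2$. Let $w(x)$ be the number of clauses of $F$ that contain $x$. These
weights remain fixed throughout. Every formula $H=F/\pi$ has a $\decDNNF$ on
$\var(H)$ of size at most $S$, and each variable $x$ lies in at most $w(x)$
clauses of $H$.

\begin{lemma}
  \label{lem:split}
  Let $H_0=F/\pi_0$, and suppose that $W=w(\var(H_0))$ exceeds a suitable
  absolute constant. There is a decision tree on $\var(H_0)$ with
  $2^{O(\sqrt{W\log S}\,\log W)}$ leaves such that, at each leaf $\pi$, the
  formula $H_0/\pi$ either contains the empty clause or is the union of two
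  formulas on disjoint sets of variables, each of weight at most $2W/3$.
\end{lemma}
\begin{proof}
  Let $\Delta=\sqrt{W/\log S}\,\log W$. Since $W$ is large, $\Delta\le W/5$. At
  a node $\pi$ of the tree, let $H=H_0/\pi$ and
  \[
    N(x)=\{y\mid\{x,y\}\in H\},\qquad N(x,y)=\{z\mid\{x,y,z\}\in H\},
  \]
  where $x,y,z$ denote distinct variables. Call the pair $\{x,y\}$ \emph{heavy}
  if $w(N(x,y))>\Delta$.

  \smallskip\noindent\emph{Step 1: branching.} As long as $H$ does not contain
  the empty clause and one of the following rules applies, we use the first one
  that does.
  \begin{enumerate}
  \item[(R0)] If $\{x\}\in H$, test $x$.
  \item[(R1)] If $x\in\var(H)$ and $w(x)+w(N(x))>\Delta$, test $x$.
  \item[(R2)] If there are heavy pairs, test a variable that lies in $N(x,y)$
    for at least a fraction $\Delta/W$ of the heavy pairs $\{x,y\}$. One exists
    by averaging with the weights $w$.
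  \item[(R3)] If some $x$ satisfies
    $\sum_{\{y,z\}:\{x,y,z\}\in H}w(y)w(z)>\Delta^2$, test $x$.
  \end{enumerate}
  We bound the number of answers $0$ on a branch, rule by rule. In (R0), such an
  answer ends the branch.

  After an answer $0$ in (R1), the variables of $N(x)$ become unit clauses, and
  they are assigned before (R1) is used again. The sets $\{x\}\cup N(x)$ of these
  steps are thus disjoint, and there are at most $W/\Delta$ such steps.

  After an answer $0$ in (R2), at least a fraction $\Delta/W$ of the heavy pairs
  contain a clause of $H$, so they no longer lie in a clause of size three.
  Clauses of size three are never created, so no pair ever becomes heavy. There
  are at most $W$ heavy pairs at the start. Hence there are at most
  $(W/\Delta)\ln W+1$ such steps.

  Call a use of (R3) with answer $0$ a \emph{recording step}, and say that it
  records the pairs $\{y,z\}$ with $\{x,y,z\}\in H$. If both variables of a
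  recorded pair still occur in $H$ at the start of a later recording step, then
  the pair is a clause of $H$, because $H$ has no unit or empty clause at that
  time. In particular, no pair is recorded twice.

  For a variable $y$ of a recorded pair, let $\ell(y)$ be the last recording
  step at whose start $y$ occurs in $H$. Charge each recorded pair to one of its
  variables with the smaller value of $\ell$. Suppose that $\{y,z\}$ is charged
  to $y$, and let $x$ be the variable tested in step $\ell(y)$. Since $\var(H)$
  only shrinks, both $y$ and $z$ occur in $H$ at the start of that step. At that
  time, $z\in N(y)$ if the pair was recorded earlier, and $z\in N(x,y)$
  otherwise. Neither (R1) nor (R2) applies then, so the variables $z$ of the
  pairs charged to $y$ have total weight at most $2\Delta$. The sum of
  $w(y)w(z)$ over all recorded pairs is therefore at most $2\Delta W$, and there
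  are at most $2W/\Delta$ recording steps.

  Altogether, a branch has length at most $W$ and contains
  $O((W/\Delta)\log W)$ answers $0$. It is determined by their positions, so
  Step~1 produces $2^{O((W/\Delta)\log^2W)}$ leaves.

  Consider one of these leaves. If $H$ contains the empty clause or
  $w(\var(H))\le2W/3$, nothing more is needed, as one of the two formulas may be
  empty. Assume that neither holds. No rule applies, and in particular
  $1\le w(x)\le\Delta\le w(\var(H))/3$ for all $x\in\var(H)$.

  \smallskip\noindent\emph{Step 2: a random model of $H$.} A \emph{fragment} is
  a nonempty proper subset of a clause of $H$. A family of fragments is
  \emph{admissible} if its union contains no clause of $H$. Let $\cR$ contain
  each fragment independently with probability $q=1/(25\Delta)$, and let $\nu$
  be the law of $\cR$ conditioned on being admissible. We claim that every family
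  $\cB$ of fragments satisfies
  \begin{equation}
    \label{eq:avoid}
    \nu(\cR\cap\cB=\emptyset)\le(1-q/2)^{|\cB|}.
  \end{equation}

  Fix a fragment $A$, and let $U$ be the union of the fragments in
  $\cR\setminus\{A\}$. Say that $A$ is \emph{blocked} if some clause $C\in H$
  meets $A$ and satisfies $C\setminus A\subseteq U$. We bound the probability of
  this event before conditioning. A variable $y$ lies in at most $3w(y)$
  fragments, so $y\in U$ with probability at most $3qw(y)$. No clause is
  contained in $A$, so $C\setminus A$ has one or two variables.

  If $C\setminus A=\{y\}$, then $y\in N(x)$ for some $x\in A$, or
  $A=\{x,x'\}$ and $y\in N(x,x')$. As (R1) and (R2) do not apply, these variables
  $y$ have total weight at most $3\Delta$. They contribute at most $9q\Delta$.

  If $C\setminus A=\{y,z\}$, then $C=\{x,y,z\}$ for some $x\in A$. The pair is
  covered either by the fragment $\{y,z\}$ or by two distinct fragments, so it
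  lies in $U$ with probability at most $q+9q^2w(y)w(z)$. There are at most two
  choices of $x$, each lies in at most $\Delta$ clauses, and (R3) does not apply.
  These clauses contribute at most $2(q\Delta+9q^2\Delta^2)$.

  Thus $A$ is blocked with probability at most
  $11q\Delta+18q^2\Delta^2<1/2$. Now let $\cB'$ be a family that does not contain
  $A$, and condition on $\cR$ being admissible and disjoint from $\cB'$. This
  event is decreasing and being blocked is increasing. By Harris' inequality, $A$
  is still blocked with probability at most $1/2$. For each possible value of
  $\cR\setminus\{A\}$ that does not block $A$, adding $A$ preserves
  admissibility, so $A\in\cR$ with conditional probability exactly $q$. Hence
  $\nu(A\in\cR\mid\cR\cap\cB'=\emptyset)\ge q/2$. Applying this to the members of
  $\cB$ one after the other gives~\eqref{eq:avoid}.

  \smallskip\noindent\emph{Step 3: a separator.} An admissible family defines a
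  model of $H$, whose zeros are the variables in its union. Apply
  Lemma~\ref{lem:cover} to $H$ with the weights $w$. For one of the pairs
  $(M,V)$, the model drawn from $\nu$ lies in $M$ with probability at least
  $1/S$.

  Let $C\in H$ meet both $V$ and its complement. If one member of $M$ were $0$ on
  all of $C\cap V$ and another on all of $C\setminus V$, then
  Lemma~\ref{lem:cover}(a) would give a model that falsifies $C$. So one of these
  two fragments contains a $1$ in every member of $M$. Choose such a fragment for
  each such clause, and let $\cB$ be the resulting family. If the model defined
  by $\cR$ lies in $M$, then $\cR\cap\cB=\emptyset$. By~\eqref{eq:avoid},
  $1/S\le e^{-q|\cB|/2}$, that is, $|\cB|\le50\Delta\ln S$.

  We extend the tree by testing all variables in the fragments of $\cB$, of which
  there are at most $2|\cB|$. Every remaining clause then lies inside $V$ or
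  inside $\var(H)\setminus V$, and both sets have weight at most $2W/3$. The
  whole tree has $2^{O((W/\Delta)\log^2W+\Delta\log S)}$ leaves, which is the
  required bound by the choice of $\Delta$. \qed
\end{proof}

\begin{theorem}
  \label{thm:upper}
  Let $m,S\ge2$. Every monotone $3$-CNF with at most $m$ clauses and a
  $\decDNNF$ of size at most $S$ has a $\kcps(\sSAT)$ certificate of size
  $2^{O(\sqrt{m\log S}\,\log m)}$ whose underlying graph is a tree.
\end{theorem}
\begin{proof}
  We recursively build a tree for $H_0=F/\pi_0$ that tests only variables of
  $H_0$, starting with the empty assignment $\pi_0$. If the weight of $H_0$ is
  bounded by the constant of Lemma~\ref{lem:split}, we use a complete decision
  tree. Otherwise we use the tree of the lemma. Leaves with the empty clause
  become $0$-sinks. Every other leaf becomes an $\wedge$-node whose successors
  are built recursively for the two formulas. Each of these has the form $F/\pi$,
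  as one sees by setting the variables of the other to $1$.

  The result is a $\decDNNF$ computing $F$. By induction along a path, each
  clause of the formula at a node comes from a clause of $F$ by removing
  variables that this path sets to $0$. We label each $0$-sink with a clause of
  $F$ from which its empty clause comes. Each sink is reached by a single path,
  so the labeling is correct.

  Let $T(W)$ bound the number of nodes for formulas of weight at most $W$. For
  large $W$ we have $T(W)\le2^{O(\sqrt{W\log S}\,\log W)}\,T(2W/3)$. The
  exponents decrease geometrically, so $\log T(W)=O(\sqrt{W\log S}\,\log W)$. The
  initial weight is at most $3m$. \qed
\end{proof}

The exponents in Theorems~\ref{thm:tradeoff} and~\ref{thm:upper} differ by a
factor $O(\log^{3/2}m)$. Moreover, any tree-shaped $\decDNNF$ computing $F$
becomes a semantic certificate when each $0$-sink is labeled with the negation
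of the decisions on its path. The two theorems therefore describe three worst
cases at once.

\begin{corollary}
  Let $c$ be as in Theorem~\ref{thm:tradeoff}, let $m$ be large enough, and let
  $m^c\le S\le2^m$. Consider the monotone $3$-CNF with at most $m$ clauses and a
  $\decDNNF$ of size at most $S$. For $\kcps(\sSAT)$ certificates, for semantic
  certificates and for tree-shaped $\decDNNF$, the largest size needed by one of
  these formulas lies between $2^{\Omega(\sqrt{m\log S/\log m})}$ and
  $2^{O(\sqrt{m\log S}\,\log m)}$.
\end{corollary}

\section{Future work}
\label{sec:future}

Besides closing the logarithmic gap, the main question is whether
Theorem~\ref{thm:upper} extends to wider monotone formulas. Rule (R2) uses the
fact that a single variable turns a pair into a clause, and this fails at width
four. For formulas that are not monotone, hard unsatisfiable instances rule out
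such a bound for $\kcps(\sSAT)$, but the question remains meaningful for semantic
certificates. Can a $3$-CNF with $m$ clauses and a $\decDNNF$ of polynomial size
need semantic certificates of size $2^{\Omega(m)}$? Finally, the system
$\kcps(\mSAT)$ of~\cite{Capelli19} adds a selector variable to each clause. The
two grid clauses that our program merges then become distinguishable, and we do
not know whether labels can have an exponential cost in that system.

\end{document}
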